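\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\tp}{^{\mathrm T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tA}{\widetilde{\mathcal A}}
\newcommand{\hA}{\widehat{\mathcal A}}
\newcommand{\tS}{\widetilde{\mathcal S}}
\newcommand{\nul}{\underline{\nu}}
\newcommand{\nuu}{\overline{\nu}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator*{\essinf}{ess\,inf}
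\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A short convergence proof for the Bramble-Pasciak conjugate gradient
method for discrete Stokes equations with uniform random viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Bramble-Pasciak conjugate gradient method proposed by M\"uller,
Ullmann and Lang for stochastic Galerkin discretizations of the Stokes
equations. As in their work, the viscosity is uniformly positive and bounded,
the finite elements are inf-sup stable, the deterministic preconditioners are
spectrally equivalent to their targets, and the velocity preconditioner is
scaled to lie below the velocity block. We write the energy of the
preconditioned matrix as a sum of two squares. This shows that the method
exists once constant pressures are factored out. Each end of the spectrum then
follows from a weighted Cauchy-Schwarz estimate, without any theorem on saddle
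point matrices. The resulting interval is the smallest one permitted by the
underlying matrix inequalities. For the analytical scaling with a fixed safety
factor, it does not depend on the mesh size, the chaos degree or the number of
random variables.
\end{abstract}

\noindent\textbf{Key words.} Stokes flow, random data, stochastic Galerkin
method, preconditioning, conjugate gradient method, eigenvalue bounds

\section{Introduction}
\label{sec:intro}
A stochastic Galerkin finite element (SGFE) discretization of Stokes flow with
random viscosity produces a large symmetric indefinite system. Its size grows
with three parameters: the inverse of the mesh size $h$, the degree $k$ of the
polynomial chaos, and the number $M$ of random variables. A good iterative
solver should converge at a rate that depends on none of them.

Bramble and Pasciak \cite{BP} found that a suitably preconditioned saddle point
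matrix is symmetric and positive definite in a nonstandard inner product, so
that conjugate gradients (CG) apply. The resulting BPCG method was cast as block
triangular preconditioning in \cite{Klawonn} and compared with other Stokes
solvers in \cite{PRR}. M\"uller, Ullmann and Lang \cite{MUL} carried it over to
SGFE systems. Their main result has three parts: bounds for the preconditioned
blocks \cite[Lemmas 7.1--7.3]{MUL}, existence of the BPCG method for an explicit
scaling \cite[Lemma 8.1]{MUL}, and the conclusion that its convergence rate is
bounded independently of $h$, $k$ and $M$ \cite[section 8.2]{MUL}.

The established argument treats existence and convergence separately. For
existence, the preconditioned matrix is multiplied out and shown to be congruent
to a block diagonal matrix containing the Schur complement. For convergence, a
general eigenvalue theorem is invoked, which in \cite{MUL} is that of Zulehner
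\cite[Theorem 4.1]{Zulehner}; see \cite{Notay} for further results of this
kind. The most recent account we know, by Greif, Liesen and Ramme \cite{GLR},
also has these two stages. It obtains positivity from a congruence, and the
eigenvalue bounds from a similarity transformation with matrix square roots
followed by a quoted lemma \cite[(8) and Theorem 3.2]{GLR}.

The purpose of this paper is to replace both stages by one short computation.
We introduce an auxiliary velocity $d$, in terms of which the preconditioned
matrix has a one-line formula and its energy is a sum of two squares. Symmetry
and positivity can be read off. Testing the equation for $d$ with $d$ itself
bounds the spectrum from above, and testing it with the inf-sup velocity bounds
the spectrum from below. No block factorization, matrix square root or
eigenvector equation is involved.

We recover all three parts of the result of \cite{MUL} under the hypotheses made
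there: a uniformly positive and bounded viscosity, and the deterministic
estimates \eqref{eq:mg}--\eqref{eq:mass}. The block bounds have the same
constants, and the spectral interval is at least as tight as any that can be
inferred from them. Definiteness and lower bounds are understood on a complement
of the constant pressures, without which they are false. The only result quoted
in the analysis of BPCG is the classical CG error estimate.

Several ingredients are not ours. The inner product is that of \cite{BP}, and
the sum of squares is a regrouping of a block matrix known since that paper; we
claim no priority for the formula itself. Passing from pointwise bounds on a
coefficient to bounds on its Galerkin matrix is standard, see \cite{BLY,KP}.
Spectral endpoints given by the roots of a quadratic are familiar from
\cite{Zulehner,Notay}. Our contribution is the direct route from the sum of
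squares to these endpoints.

Sections \ref{sec:input}--\ref{sec:precon} fix the model, the discretization and
the preconditioners. Section \ref{sec:blocks} contains the block bounds. In
section \ref{sec:solvers}, we recall the classical argument for the reference
solver MINRES and then give the proof for BPCG. Section \ref{sec:test} shows
that the interval is attained, and section \ref{sec:conclusion} concludes.

\section{Continuous formulation and input modeling}
\label{sec:input}
We describe the flow problem and the assumption on its random coefficient.

Let $D\subset\RR^2$ be a bounded polygonal domain. The parameter $y$ is
distributed according to the uniform probability measure $\rho$ on
$\Xi^M=[-\sqrt3,\sqrt3]^M$. The velocity and the pressure solve
\[
-\nabla\cdot(\nu_M\nabla u)+\nabla p=f,\qquad \nabla\cdot u=0
\qquad\text{in } D\times\Xi^M,
\]
with Dirichlet data on all of $\partial D$. The viscosity is a truncated
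Karhunen-Lo\`eve expansion,
\[
\nu_M(x,y)=\nu_0(x)+\sigma_\nu\sum_{m=1}^M\sqrt{\lambda_m}\,\nu_m(x)\,y_m .
\]
With $\chi:=\sum_{m=1}^\infty\norm{\sqrt{\lambda_m}\nu_m}_{L^\infty(D)}$, we
assume that
\begin{equation}
\label{eq:assume}
\nul:=\essinf_D\nu_0-\sqrt3\,\sigma_\nu\chi>0,\qquad
\nuu:=\esssup_D\nu_0+\sqrt3\,\sigma_\nu\chi<\infty .
\end{equation}
The triangle inequality gives $\nul\le\nu_M\le\nuu$ almost everywhere, for every
$M$. No other property of the viscosity is used below.

\section{Stochastic Galerkin finite element discretization}
\label{sec:sgfe}
We set up the linear system and the space on which it is nonsingular.

In space, we use Taylor-Hood elements with $N_u$ velocity and $N_p$ pressure
basis functions. Let $A$ be the Galerkin matrix of the unweighted vector
Laplacian with homogeneous Dirichlet conditions, $B$ that of the negative
divergence, $M_p$ the pressure mass matrix, and $D_p:=\diag(M_p)$. In the
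parameter, we use a $\rho$-orthonormal basis of the $Q$-dimensional space of
polynomials of total degree at most $k$. The SGFE system is
\begin{equation}
\label{eq:system}
\cC z=b,\qquad
\cC=\begin{bmatrix}\cA&\cB\tp\\ \cB&0\end{bmatrix},\qquad \cB=I\otimes B,
\end{equation}
where $I$ is the identity of size $Q$ and $\cA$ is the Galerkin matrix of the
viscous term. We put $\cK:=I\otimes A$. If $v\in\RR^{QN_u}$ is the coefficient
vector of the discrete velocity $v_h$, then
\begin{equation}
\label{eq:energies}
v\tp\cA v=\int_{\Xi^M}\!\int_D\nu_M|\nabla v_h|^2\,\mathrm dx\,\mathrm d\rho,
\qquad
v\tp\cK v=\int_{\Xi^M}\!\int_D|\nabla v_h|^2\,\mathrm dx\,\mathrm d\rho .
\end{equation}
The second formula holds because the chaos basis is orthonormal.

For the nodal pressure basis, $\ker B\tp$ consists of the constant vectors, so
$\cC$ is singular. We assume that \eqref{eq:system} is solvable and work in
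\[
\cZ:=\RR^{QN_u}\times\cQ,\qquad \cQ:=\range(I\otimes D_p^{-1}B).
\]
Each of the $Q$ blocks of a vector in $\cQ$ is $D_p$-orthogonal to $\ker B\tp$,
and $\cQ$ is a complement of $\ker\cB\tp$. This makes precise the exclusion of
constant pressures in \cite{MUL}. If the constants have already been removed
from the pressure basis, then $\cZ$ is the whole space.

\section{Preconditioning}
\label{sec:precon}
We list the deterministic hypotheses and define the two preconditioners. For
symmetric matrices, $X\preceq Y$ and $X\prec Y$ mean that $Y-X$ is positive
semidefinite and positive definite, respectively. For $X\succ0$ we write
$\norm{v}_X^2=v\tp Xv$.

Let $\widetilde A\succ0$ be the preconditioner defined by one symmetric
multigrid V-cycle. As in \cite[section 6.1]{MUL}, we assume that there are
positive constants $\delta,\Delta,\gamma,\theta,\Theta$, independent of $h$,
with
\begin{gather}
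\label{eq:mg}
\delta\widetilde A\preceq A\preceq\Delta\widetilde A,\\
\label{eq:infsup}
\gamma^2\min_{c\in\ker B\tp}\norm{q-c}_{M_p}^2\le q\tp BA^{-1}B\tp q
\le\norm{q}_{M_p}^2\qquad\forall q\in\RR^{N_p},\\
\label{eq:mass}
\theta^2D_p\preceq M_p\preceq\Theta^2D_p .
\end{gather}
These are the usual multigrid, inf-sup and mass matrix estimates
\cite{ESW,Wathen}. With the mean-based blocks $\tA:=I\otimes\widetilde A$ and
$\tS:=I\otimes D_p$ and a scaling parameter $a>0$, the preconditioners are
\[
\cP_1=\begin{bmatrix}\tA&0\\0&\tS\end{bmatrix},\qquad
\cP_2=\begin{bmatrix}a\tA&0\\ \cB&-\tS\end{bmatrix}.
\]
Assumptions \eqref{eq:assume} and \eqref{eq:mg}--\eqref{eq:mass} are in force
from now on.

\section{Analysis of the preconditioned SGFE matrices}
\label{sec:blocks}
We compare each block with the unweighted Laplacian $\cK$. This yields
Lemmas 7.1--7.3 of \cite{MUL} together, and it avoids splitting $\cA$ into its
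mean and its fluctuations.

\begin{lemma}
\label{lem:blocks}
Let $\hat\delta:=\nul\delta$ and $\hat\Delta:=\nuu\Delta$. Then
\begin{equation}
\label{eq:chain}
\hat\delta\tA\preceq\nul\cK\preceq\cA\preceq\nuu\cK\preceq\hat\Delta\tA .
\end{equation}
Moreover, for all $q\in\cQ$,
\begin{align}
\label{eq:schurK}
\theta^2\gamma^2\norm{q}_{\tS}^2&\le q\tp\cB\cK^{-1}\cB\tp q
\le\Theta^2\norm{q}_{\tS}^2,\\
\label{eq:schurA}
\nuu^{-1}\theta^2\gamma^2\norm{q}_{\tS}^2&\le q\tp\cB\cA^{-1}\cB\tp q
\le\nul^{-1}\Theta^2\norm{q}_{\tS}^2,\\
\label{eq:schurM}
\delta\theta^2\gamma^2\norm{q}_{\tS}^2&\le q\tp\cB\tA^{-1}\cB\tp q
\le\Delta\Theta^2\norm{q}_{\tS}^2 .
\end{align}
The upper bounds hold for all $q\in\RR^{QN_p}$.
\end{lemma}

\begin{proof}
The inner inequalities in \eqref{eq:chain} follow from \eqref{eq:energies} and
$\nul\le\nu_M\le\nuu$. The outer ones are \eqref{eq:mg}.

Each block $q_j$ of $q\in\cQ$ satisfies
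$\norm{q_j-c}_{M_p}\ge\theta\norm{q_j-c}_{D_p}\ge\theta\norm{q_j}_{D_p}$ for all
$c\in\ker B\tp$. Summing \eqref{eq:infsup} over the blocks and using
\eqref{eq:mass} therefore gives \eqref{eq:schurK}. Inversion reverses the order
of positive definite matrices, so \eqref{eq:chain} implies
$\nuu^{-1}\cK^{-1}\preceq\cA^{-1}\preceq\nul^{-1}\cK^{-1}$ and
$\delta\cK^{-1}\preceq\tA^{-1}\preceq\Delta\cK^{-1}$. Evaluating these at
$\cB\tp q$ gives \eqref{eq:schurA} and \eqref{eq:schurM}.
\end{proof}

The lemma also holds for pressures of zero spatial mean, since for them the
minimum in \eqref{eq:infsup} is attained at $c=0$.

\section{Iterative solvers}
\label{sec:solvers}
We turn the block bounds into convergence estimates, first for MINRES with
$\cP_1$ and then for BPCG with $\cP_2$. The two subsections are independent.

\subsection{The MINRES method}
The following bounds and their proof are due to Rusten and Winther \cite{RW}. We
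include them only to cover the reference solver of \cite{MUL}. The matrix
$\cP_1^{-1}\cC$ maps into $\cZ$ and is self-adjoint in the $\cP_1$-inner
product.

\begin{lemma}
\label{lem:minres}
Let $r_\pm(\alpha,\beta):=\frac12\bigl(\alpha\pm\sqrt{\alpha^2+4\beta}\bigr)$.
The eigenvalues of $\cP_1^{-1}\cC$ on $\cZ$ lie in
\[
\bigl[r_-(\hat\delta,\Delta\Theta^2),\,r_-(\hat\Delta,\delta\theta^2\gamma^2)\bigr]
\cup\bigl[\hat\delta,\,r_+(\hat\Delta,\Delta\Theta^2)\bigr].
\]
\end{lemma}

\begin{proof}
Let $\cA u+\cB\tp p=\mu\tA u$ and $\cB u=\mu\tS p$ with $0\ne(u,p)\in\cZ$. Then
$u\ne0$, since $\cB\tp$ is injective on $\cQ$. Also $\mu\ne0$, since otherwise
$u\tp\cA u=-p\tp\cB u=0$. Testing the first equation with $\mu u$ gives
$\mu^2-\alpha\mu-\beta=0$, where
\[
\alpha=\norm{u}_{\cA}^2/\norm{u}_{\tA}^2\in[\hat\delta,\hat\Delta],\qquad
\beta=\norm{\cB u}_{\tS^{-1}}^2/\norm{u}_{\tA}^2\in[0,\Delta\Theta^2]
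\]
by \eqref{eq:chain} and \eqref{eq:schurM}. This yields every endpoint but the
second. If $\mu<0$, then $u=-(\cA-\mu\tA)^{-1}\cB\tp p$, so $p\ne0$ and
\[
-\mu\norm{p}_{\tS}^2=p\tp\cB(\cA-\mu\tA)^{-1}\cB\tp p
\ge\frac{\delta\theta^2\gamma^2}{\hat\Delta-\mu}\norm{p}_{\tS}^2 .
\]
Hence $\mu\le r_-(\hat\Delta,\delta\theta^2\gamma^2)$.
\end{proof}

Thus $c_1\le|\mu|\le c_2$ with positive constants independent of $h$, $k$ and
$M$. By the standard estimate \cite[Theorem 4.14]{ESW}, $2n$ steps of MINRES
multiply the $\cP_1^{-1}$-norm of the residual by at most
$2\bigl((c_2-c_1)/(c_2+c_1)\bigr)^n$.

\subsection{The Bramble-Pasciak conjugate gradient method}
We abbreviate
\[
\hA:=a\tA,\qquad \cE:=\cA-\hA,\qquad
\cH:=\begin{bmatrix}\cE&0\\0&\tS\end{bmatrix},\qquad \cT:=\cP_2^{-1}\cC .
\]
To each $z=(u,p)$ we attach the velocity $d$ defined by
\begin{equation}
\label{eq:d}
\hA d=\cE u+\cB\tp p .
\end{equation}
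The first theorem contains \cite[Lemma 8.1]{MUL}.

\begin{theorem}
\label{thm:exist}
Let $a=a_\delta\hat\delta$ with $0<a_\delta<1$, or more generally let $a>0$ be
such that $\cE\succ0$. Then $\cH$ defines an inner product, $\cT$ maps into
$\cZ$, the matrix $\cH\cT$ is symmetric, and
\begin{equation}
\label{eq:squares}
z\tp\cH\cT z=\norm{u}_{\cE}^2+\norm{d}_{\hA}^2 .
\end{equation}
This quantity is positive unless $u=0$ and $\cB\tp p=0$. In particular, it is
positive on $\cZ\setminus\{0\}$.
\end{theorem}

\begin{proof}
For $a<\hat\delta$, \eqref{eq:chain} gives
$\cE\succeq(\hat\delta-a)\tA\succ0$. Thus $\cH\succ0$ in either case. By
\eqref{eq:d},
\[
\cP_2\begin{bmatrix}u+d\\ \tS^{-1}\cB d\end{bmatrix}
=\begin{bmatrix}\cA u+\cB\tp p\\ \cB u\end{bmatrix}=\cC z,
\qquad\text{so}\qquad
\cT z=\begin{bmatrix}u+d\\ \tS^{-1}\cB d\end{bmatrix}\in\cZ .
\]
For a second vector $z_1=(u_1,p_1)$ with attached velocity $d_1$, it follows
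that
\[
z_1\tp\cH\cT z=u_1\tp\cE u+(\cE u_1+\cB\tp p_1)\tp d
=u_1\tp\cE u+d_1\tp\hA d .
\]
The right-hand side is symmetric in $z$ and $z_1$. For $z_1=z$ it is
\eqref{eq:squares}, which vanishes only if $u=d=0$, and then $\cB\tp p=0$.
\end{proof}

Since $z\tp\cH z=\norm{u}_{\cE}^2+\norm{p}_{\tS}^2$, locating the spectrum
amounts to bounding $d$ by $(u,p)$ and $p$ by $(u,d)$. Equation \eqref{eq:d}
does both. Put $\tau:=a/\Delta$. By \eqref{eq:chain},
\begin{equation}
\label{eq:tau}
\hA\succeq\tau\cK,\qquad 0\prec\cE\preceq(\nuu-\tau)\cK .
\end{equation}
For $s>0$, consider the quadratic equation
\begin{equation}
\label{eq:quadratic}
\tau\mu^2-(\nuu+s)\mu+s=0 .
\end{equation}
Its left-hand side is positive at $\mu=0$ and equals $\tau-\nuu<0$ at $\mu=1$.
Hence it has two roots $0<\mu_-(s)<1<\mu_+(s)$.

\begin{theorem}
\label{thm:bounds}
Let $a$ be as in Theorem \ref{thm:exist}. Then, for all
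$z\in\cZ\setminus\{0\}$,
\[
\frac{\theta^2\gamma^2}{\nuu+\theta^2\gamma^2}\le\mu_-(\theta^2\gamma^2)
\le\frac{z\tp\cH\cT z}{z\tp\cH z}
\le\mu_+(\Theta^2)\le\frac{\Delta(\nuu+\Theta^2)}{a}.
\]
\end{theorem}

\begin{proof}
The outer inequalities hold because $\mu_-+\mu_+=(\nuu+s)/\tau$ and
$\mu_-^{-1}+\mu_+^{-1}=(\nuu+s)/s$.

For the upper bound, let $\mu=\mu_+(\Theta^2)$, so that \eqref{eq:quadratic}
reads $\frac{\nuu-\tau}{\mu-1}+\frac{\Theta^2}{\mu}=\tau$. We test \eqref{eq:d}
with $d$ and use \eqref{eq:tau}, \eqref{eq:schurK} and the Cauchy-Schwarz
inequality:
\begin{align*}
\norm{d}_{\hA}^4=(d\tp\cE u+d\tp\cB\tp p)^2
&\le\norm{d}_{\cK}^2
 \bigl(\sqrt{\nuu-\tau}\,\norm{u}_{\cE}+\Theta\norm{p}_{\tS}\bigr)^2\\
&\le\tau\norm{d}_{\cK}^2
 \bigl((\mu-1)\norm{u}_{\cE}^2+\mu\norm{p}_{\tS}^2\bigr).
\end{align*}
As $\tau\norm{d}_{\cK}^2\le\norm{d}_{\hA}^2$, we obtain
$\norm{d}_{\hA}^2\le(\mu-1)\norm{u}_{\cE}^2+\mu\norm{p}_{\tS}^2$. By
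\eqref{eq:squares}, this is $z\tp\cH\cT z\le\mu\,z\tp\cH z$.

For the lower bound, let $s=\theta^2\gamma^2$ and $\mu=\mu_-(s)$, so that
\eqref{eq:quadratic} reads $\frac{\nuu-\mu\tau}{1-\mu}=\frac s\mu$. By
\eqref{eq:chain} and \eqref{eq:tau},
\[
\hA+\frac{\cE}{1-\mu}=\frac{\cA-\mu\hA}{1-\mu}\preceq\frac s\mu\,\cK .
\]
We test \eqref{eq:d} with $v=\cK^{-1}\cB\tp p$ and use the Cauchy-Schwarz
inequality:
\begin{align*}
\norm{v}_{\cK}^4=(v\tp\hA d-v\tp\cE u)^2
&\le\Bigl(\norm{v}_{\hA}^2+\frac{\norm{v}_{\cE}^2}{1-\mu}\Bigr)
 \bigl(\norm{d}_{\hA}^2+(1-\mu)\norm{u}_{\cE}^2\bigr)\\
&\le\frac s\mu\norm{v}_{\cK}^2
 \bigl(\norm{d}_{\hA}^2+(1-\mu)\norm{u}_{\cE}^2\bigr).
\end{align*}
As $s\norm{p}_{\tS}^2\le\norm{v}_{\cK}^2$ by \eqref{eq:schurK}, we obtain
$\mu\norm{p}_{\tS}^2\le\norm{d}_{\hA}^2+(1-\mu)\norm{u}_{\cE}^2$. By
\eqref{eq:squares}, this is $\mu\,z\tp\cH z\le z\tp\cH\cT z$.
\end{proof}

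We recall the classical CG estimate \cite[Theorem 9.4.12]{Hackbusch}. Let an
operator on a finite dimensional inner product space be self-adjoint and
positive definite, with spectral condition number at most $\kappa$. Then $n$
steps of CG multiply the energy norm of the error by at most
$2\bigl((\sqrt\kappa-1)/(\sqrt\kappa+1)\bigr)^n$.

\begin{corollary}
\label{cor:cg}
Let $a$ be as in Theorem \ref{thm:exist} and let $b\in\range\cC$. Then
\eqref{eq:system} has exactly one solution $z$ in $\cZ$. The BPCG iterates
started from any $z^{(0)}\in\cZ$, for instance from zero, satisfy
\[
\norm{z-z^{(n)}}_{\cH\cT}
\le2\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^n\norm{z-z^{(0)}}_{\cH\cT},
\qquad
\kappa:=\frac{\mu_+(\Theta^2)}{\mu_-(\theta^2\gamma^2)}
\le\frac{\Delta(\nuu+\Theta^2)(\nuu+\theta^2\gamma^2)}{a\,\theta^2\gamma^2}.
\]
For $a=a_\delta\hat\delta$ with fixed $a_\delta\in(0,1)$, the number $\kappa$ is
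independent of $h$, $k$ and $M$.
\end{corollary}

\begin{proof}
We have $\cP_2^{-1}b\in\range\cT\subset\cZ$, and BPCG is CG for
$\cT z=\cP_2^{-1}b$ in the $\cH$-inner product. By Theorems \ref{thm:exist} and
\ref{thm:bounds}, $\cT$ is self-adjoint and positive definite on $\cZ$, with
condition number at most $\kappa$.
\end{proof}

\section{Analytical test case}
\label{sec:test}
We check on an exactly solvable case that the short proof loses nothing. The
computation is the one-parameter analysis of \cite[Lemma 3.1]{GLR} in our
notation.

Suppose that $\cA=\nuu\cK$ and $\cK=\Delta\tA$, so that $\hA=\tau\cK$. This
corresponds to constant viscosity and an exact velocity solve. Let
$\cB\cK^{-1}\cB\tp q=s\tS q$ with $s>0$ and $q\ne0$, and put
$v=\cK^{-1}\cB\tp q$. For $z=(v,(\mu\tau-\nuu)q)\in\cZ$, the first row of
$\cC z=\mu\cP_2z$ holds identically. The second row reads
$s=\mu(s-\mu\tau+\nuu)$, which is \eqref{eq:quadratic}. Hence $\mu_-(s)$ and
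$\mu_+(s)$ are eigenvalues of $\cT$ on $\cZ$.

Now let $\cK$ and $\tS$ be identity matrices of sizes $3$ and $2$, and take
\[
\cB=\begin{bmatrix}\theta\gamma&0&0\\0&\Theta&0\end{bmatrix}.
\]
All inequalities of Lemma \ref{lem:blocks} hold, and both
$\mu_-(\theta^2\gamma^2)$ and $\mu_+(\Theta^2)$ are eigenvalues. No theorem
based only on those inequalities can therefore give a smaller interval than
Theorem \ref{thm:bounds}. This applies in particular to the combination of
\eqref{eq:chain} and \eqref{eq:schurA} with \cite[Theorem 4.1]{Zulehner} used in
\cite{MUL}. The example is algebraic, and we do not assert that a Taylor-Hood
mesh attains the endpoints.

\section{Conclusion}
\label{sec:conclusion}
Under \eqref{eq:assume} and \eqref{eq:mg}--\eqref{eq:mass}, and for any scaling
with $0\prec a\tA\prec\cA$, the analysis of BPCG for the SGFE Stokes system
rests on three observations:
\begin{itemize}
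\item The random input enters only through $\nul\cK\preceq\cA\preceq\nuu\cK$.
This explains why $k$ and $M$ are absent from the bounds.
\item The velocity $d$ in \eqref{eq:d} turns the energy into a sum of two
squares. This proves that the method exists on $\cZ$.
\item Testing \eqref{eq:d} with $d$ and with $\cK^{-1}\cB\tp p$ gives the two
ends of the spectrum, with the best constants that the block bounds allow.
\end{itemize}
The eigenvalues on $\cZ$ stay above
$\theta^2\gamma^2/(\nuu+\theta^2\gamma^2)$ for every admissible scaling. A
pessimistic choice of $a$ thus increases the explicit bound on the condition
number only in proportion to $1/a$.

\end{document}
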